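# The Oracle Cost of Surrogate-Guided Adaptive Importance Sampling as Failures Become Rare

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the single-stage importance sampler of Renganathan and Booth, which draws each evaluation of an expensive limit state from the input density times a power $\alpha$ of a Gaussian process failure probability. We ask whether this sampler must learn the zero-variance density before it can estimate the failure probability $P_F$. For a Matérn-$\nu$ kernel and a fixed limit state in its native space, we find the exact order of both budgets as $P_F\to0$. Both are $(\log 1/P_F)^{d/(2\nu)}$ for Gaussian tail events with $\nu\ge1$, and for thresholds near a nondegenerate maximum with $\nu>2$. For thresholds near such a maximum with $\nu<2$, they separate into $P_F^{-(1-\nu/2)}$ for estimation and $P_F^{-(2/\nu-1)}$ for learning. Between these budgets the balance heuristic returns the fraction $\alpha\log2/(2^\alpha-1)$ of the true probability, which is $\log 2$ when $\alpha=1$. Reweighting removes this bias, and so does kernel smoothing with a suitable bandwidth. No exploration mixture is needed.

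## 1 Introduction

Let $g:\mathcal X\to\mathbb R$ be an expensive limit state function ("oracle") on $\mathcal X=[-1,1]^d$, let $p$ be a known input density, and let $F=\{g>t\}$. We wish to estimate $P_F=\int_Fp$. Crude Monte Carlo needs order $1/P_F$ oracle calls. Importance sampling (IS) from $q^\star=\mathbf 1_Fp/P_F$ needs one call, but $q^\star$ is unknown.

Renganathan and Booth [1] use the same calls to learn $q^\star$ and to estimate $P_F$. After $n$ calls, a Gaussian process (GP) with posterior mean $\mu_n$ and standard deviation $\sigma_n$ gives
$$
\pi_n=\Phi\Big(\frac{\mu_n-t}{\sigma_n}\Big),\qquad q_n^\dagger=\frac{p\,\pi_n^\alpha}{Z_n},\qquad Z_n=\int_{\mathcal X} p\,\pi_n^\alpha,\qquad 0<\alpha\le1 .
$$
The next input is drawn from $q_n^\dagger$, after smoothing by kernel density estimation (KDE) and mixing with $p$. Assuming that $\pi_n\to\mathbf 1_F$, they study the convergence of the proposals to $q^\star$ for a fixed event $F$.

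The method is meant for rare events, so we let $P_F\to0$. Two budgets then arise: the number of calls $N_1$ after which $P_F$ can be estimated, and the number $N_2$ after which the proposals resemble $q^\star$. *How large are these budgets, and are they the same?* The following observation suggests that they may differ.

**Proposition 1.** *If $g$ has norm at most $B$ in the native space of the kernel, then $\pi_n^\alpha\ge a_0:=\Phi(-B)$ on $F$, for every design.*

*Proof.* The standard bound $|g-\mu_n|\le B\sigma_n$ gives $\mu_n-t\ge-B\sigma_n$ on $F$, and $\pi_n^\alpha\ge\pi_n$. ∎

Thus no failure region is ever discarded, and the IS weights $p/q_n^\dagger$ on $F$ are at most $Z_n/a_0$. Estimation only requires $Z_n$ to be small enough, which can happen before the surrogate has located $F$.

### 1.1 Related work

The proposal $p\pi_n/Z_n$ is due to Dubourg et al. [2], and Dalbey and Swiler [3] sample sequentially from a GP-based proposal. Existing guarantees concern a fixed event. They include consistency of sequential GP designs [4], convergence rates for sampling from $p\pi_n$ in a discrete setting with noisy data [5], and error bounds in terms of a given surrogate error [6]. Rare-event asymptotics are available for approximations and proposals built from the geometry at a most likely failure point [7, 8, 9]. We know of no earlier matching bounds, as $P_F\to0$, for a sampler that must learn its proposal through a GP.

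Finding a rare failure is related to GP optimization. Cai et al. [10] propose maximizing $\pi_n$, and de Freitas et al. [11] obtain exponential-type rates for branch and bound at a nondegenerate maximum. In optimistic optimization [12], the cost changes from polynomial to logarithmic when the assumed smoothness matches the growth at the maximum. Our polynomial exponent for $N_2$ agrees with the one found there. The exponent for $N_1$ and the powers of $\log(1/P_F)$ come from the random sampling rule.

Our upper bounds count evaluations at which $\sigma_n$ is large, as in [13]. The determinant argument follows the theory of greedy approximation [14, 15], and local polynomial approximation across scales also appears in [16]. A spatially uniform count such as that of [13] gives only polynomial budgets near a maximum, so we use a tolerance that varies in space. Our lower bounds use bump functions, as in [17].

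The balance heuristic [18] is known to lose its unbiasedness when proposals depend on past samples [19, 20]. The unbiasedness argument in [1] treats the mixture denominator as nonrandom. We show that the resulting bias can be of leading order, and we compute it. Weighting the stages of an adaptive sampler is an established idea [21].

### 1.2 Contributions

1. We prove finite-sample bounds for estimation and for learning $q^\star$. They assume neither surrogate convergence nor exploration (Proposition 2).
2. We determine $N_1$ and $N_2$ up to constant factors, for each fixed limit state, in two rare-event regimes (Theorem 1).
3. We show that between the two budgets the balance heuristic underestimates $P_F$ by a factor that depends only on $\alpha$ (Theorem 2).
4. We give a range of KDE bandwidths that removes this bias, and show that a fixed bandwidth forces a cost of Monte Carlo order (Theorem 3).

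Section 2 gives background and Section 3 defines the sampler. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Background

For a density $q$ we write $q(\mathcal A)=\int_{\mathcal A}q$. The letters $c,C$ denote positive constants that do not depend on the rarity of the event, the budget or the bandwidth. We write $x\asymp y$ if $cy\le x\le Cy$, and $x\ll y$ if $x/y\to0$.

### 2.1 Gaussian process surrogates

We use noiseless data and a centered GP with a fixed Matérn kernel $k$ of smoothness $\nu>0$. Thus $k(x,x)=1$, and the spectral density satisfies $\hat k(\omega)\asymp(1+|\omega|)^{-2\nu-d}$. The native space $\mathcal H$ is the closed span of the functions $k_x=k(x,\cdot)$, $x\in\mathcal X$. It equals $H^{\nu+d/2}(\mathcal X)$ with an equivalent norm, denoted $\|\cdot\|$.

Given data $\mathcal D_n=\{(X_i,g(X_i))\}_{i\le n}$ with $g\in\mathcal H$, the mean $\mu_n$ is the orthogonal projection of $g$ onto $\operatorname{span}\{k_{X_i}\}$, and $\sigma_n(x)$ is the distance from $k_x$ to this span [22]. Hence
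$$
|g-\mu_n|\le\|g-\mu_n\|\,\sigma_n\le\|g\|\,\sigma_n,\qquad
\sigma_n(x)=\max\{f(x):\|f\|\le1,\ f(X_i)=0\ \forall i\le n\}. \tag{1}
$$
A smooth bump of height one, rescaled to radius $s\le1$, has norm at most $Cs^{-\nu}$. Therefore
$$
\sigma_n(x)\ge c\,\min\{1,\ \min_{i\le n}|x-X_i|\}^\nu. \tag{2}
$$
At design points we set $\pi_n(X_i)=\mathbf 1_F(X_i)$. At a failure, this is the continuous extension of $\pi_n$.

### 2.2 Kernel density estimation

The KDE in [1] is built from pilot samples that cost no oracle calls, so we take the pilot size to be infinite. The KDE is then $K_hq_n^\dagger$, where $K_h$ adds $\mathcal N(0,h^2I)$ noise and $h\le1$. We reflect at the faces of $\mathcal X$ to keep draws in the domain. The kernel $K_h(x,y)$ is symmetric, is at most $Ch^{-d}$, and is at least $ch^{-d}$ when $|x-y|\le h\sqrt d$.

## 3 The sampler and its estimators

### 3.1 Proposal density

For $n=0,\dots,N-1$, the sampler draws
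$$
X_{n+1}\sim q_n=(1-\eta_n)\,q_n^\dagger+\eta_n\,p
$$
and evaluates $g(X_{n+1})$. The exploration schedule $\eta_n\in[0,1]$ is deterministic. Seed points correspond to $\eta_n=1$. Exact draws from $q_n^\dagger$ are available by rejection from $p$, without oracle calls.

The *smoothed sampler* uses $K_hq_n^\dagger$ in place of $q_n^\dagger$. Among the results of Section 4, it appears only in Theorem 3.

### 3.2 Failure probability estimators

The multiple importance sampling (MIS) estimator of [1] is the balance heuristic
$$
\widehat P^{\rm MIS}=\sum_{i=1}^N\frac{\mathbf 1_F(X_i)\,p(X_i)}{\sum_{n<N}q_n(X_i)} .
$$
The multifidelity estimator of [1] adds a residual correction to a surrogate estimate. Since $\mu_N$ interpolates the data, that correction is identically zero. With unlimited surrogate samples, the estimator is therefore $\widehat P^{\rm MF}=p(\mu_N>t)$.

We also use a weighted average of the one-step IS estimates:
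$$
\widehat P^{\rm W}=\frac1{S_N}\sum_{n<N}W_n\,\frac{\mathbf 1_F(X_{n+1})\,p(X_{n+1})}{q_n(X_{n+1})},\qquad
W_n=\frac{1-\eta_n}{Z_n}+\eta_n,\qquad S_n=\sum_{j<n}W_j .
$$
It has no additional parameters. We measure learning by
$$
\Delta_N=\frac1N\sum_{n<N}\|q_n^\dagger-q^\star\|_{\rm TV}.
$$

## 4 Theoretical properties

**Assumption 1** (Limit state and schedule). The function $g\in\mathcal H$ has $\|g\|\le B$. The exponent $\alpha$ and the schedule are fixed, and $\limsup\eta_n<1$.

This covers the schedule of [1], and also $\eta_n\equiv0$.

Let $w:\mathcal X\to(0,\infty]$ be a measurable *tolerance*, used only in the analysis. Call a sequence $x_1,\dots,x_m$ *admissible* if $\operatorname{dist}(k_{x_i},\operatorname{span}\{k_{x_j}\}_{j<i})\ge w(x_i)$ for every $i$. Let $M(w)$ be the supremum of the lengths of admissible sequences, and put
$$
U(w)=\int_{\mathcal X}\exp\Big(-\frac{\alpha(g-t)^2}{4w^2}\Big)\,p .
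$$

**Proposition 2** (Finite-sample bounds). *Under Assumption 1, for all $p,t$ with $P_F>0$, all tolerances $w$, all $N\ge1$ and all $\varepsilon>0$,*
$$
\mathbb P\Big(\Big|\frac{\widehat P^{\rm W}}{P_F}-1\Big|>\varepsilon\Big)\le Ce^{M(w)-cN}+C\,\frac{1+U(w)/P_F}{\varepsilon^2N},
\qquad
\mathbb E\Delta_N\le C\,\frac{M(w)+1}{N}+C\,\frac{U(w)}{P_F}.
$$
*The constants depend only on $B$ and the schedule.*

*Proof.* See Appendix A.1.

We now describe two ways for the event to become rare.

**Assumption 2** (Peak regime). The density $p$ is fixed, continuous and positive. The function $g$ attains its maximum $g^\star$ on a finite set, and $r(x)$ is the distance to that set. For some $\kappa,c_0>0$, we have $g^\star-g\asymp r^\kappa$ on $\mathcal X$, and $p(g>g^\star-s)\sim c_0s^{d/\kappa}$ as $s\downarrow0$. We let $t\uparrow g^\star$.

Nondegenerate interior maxima have $\kappa=2$.

**Assumption 3** (Tail regime). We have $\nu\ge1$, the threshold $t>g(0)$ is fixed, and $p\propto e^{-\tau|x|^2/2}$ on $\mathcal X$ with $\tau\to\infty$. The set $\{g\ge t\}$ is nonempty and has finitely many points $x^\star$ of least norm. Each is interior, $g$ is $C^2$ near it, $\nabla g(x^\star)=\gamma x^\star$ for some $\gamma>0$, and $\gamma I-\nabla^2g(x^\star)$ is positive definite on $(x^\star)^\perp$.

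This is the classical setting of second-order reliability methods [7]. With $L=\log(1/P_F)$, define the budgets as follows.

| Case | $N_1$ | $N_2$ |
|---|---|---|
| Tail | $L^{d/(2\nu)}$ | $L^{d/(2\nu)}$ |
| Peak, $\nu>\kappa$ (smooth) | $L^{d/(2\nu)}$ | $L^{d/(2\nu)}$ |
| Peak, $\nu=\kappa$ (critical) | $L^{1+d/(2\nu)}$ | $L^{1+d/(2\nu)}$ |
| Peak, $\nu<\kappa$ (rough) | $P_F^{-(1-\nu/\kappa)}$ | $P_F^{-(\kappa/\nu-1)}$ |

**Theorem 1** (Oracle budgets). *Let Assumption 1 and one of Assumptions 2 and 3 hold. As $P_F\to0$, the following hold, with limits in probability.*

1. *If $N\ll N_1$, there are limit states $g'\le t$, bounded in $\mathcal H$, such that the runs on $g$ and $g'$ can be coupled to produce the same $\mathcal D_N$ with probability tending to one. Thus no estimator based on these data can distinguish $P_F$ from zero.*
2. *If $N\gg N_1$, then $\widehat P^{\rm W}/P_F\to1$.*
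3. *If $N\ll N_2$, then $\Delta_N\to1$.*
4. *If $N\gg N_2$, then $\Delta_N\to0$, $\widehat P^{\rm MIS}/P_F\to1$ and $\widehat P^{\rm MF}/P_F\to1$.*

*Proof.* See Appendix A.5.

The rate $L^{d/(2\nu)}$ has a simple source. After $n$ calls, some plainly safe inputs still have $\sigma_n\ge cn^{-\nu/d}$, and so $\pi_n\ge\exp(-Cn^{2\nu/d})$ there. They outweigh $F$ until this quantity falls to about $P_F$.

In the rough case, there is a range of budgets in which $P_F$ can be estimated although every proposal is nearly singular to $q^\star$. The balance heuristic fails throughout this range.

**Theorem 2** (Bias of the balance heuristic). *Let Assumptions 1 and 2 hold with $\nu<\kappa$. If $N_1\ll N\ll N_2$, then*
$$
\frac{\widehat P^{\rm MIS}}{P_F}\longrightarrow\frac{\alpha\log2}{2^\alpha-1}<1\qquad\text{in probability and in mean.}
$$

*Proof.* See Appendix A.6.

In this range $\pi_n\approx1/2$ on nearly all of $F$, but $\pi_n=1$ at failures already observed. Later proposals therefore inflate the denominator exactly where the estimator evaluates it. Smoothing can flatten these spikes.

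**Theorem 3** (Bandwidth). *Let Assumptions 1 and 2 hold, and run the smoothed sampler.*

1. *If $N\ll h^d/P_F$, then with probability tending to one no failure is observed.*
2. *If $\nu<\kappa$, $N\gg N_1$ and $N/N_2\ll h^d/P_F\ll1$, then $\widehat P^{\rm MIS}/P_F\to1$ in probability.*

*Proof.* See Appendix A.7.

## 5 Examples

### 5.1 Interior maximum

Let $g(x)=1-|x|^2$ with uniform $p$, so that $\kappa=2$.

| Kernel | $N_1$ | $N_2$ |
|---|---|---|
| Matérn 1/2 | $P_F^{-3/4}$ | $P_F^{-3}$ |
| Matérn 3/2 | $P_F^{-1/4}$ | $P_F^{-1/3}$ |
| Matérn 5/2 | $L^{d/5}$ | $L^{d/5}$ |

The two most common Matérn kernels lie on opposite sides of the transition. With $\nu=1/2$ and $N\asymp P_F^{-2}$, crude Monte Carlo is accurate while the unsmoothed balance heuristic is not. At the value $\alpha=0.97$ recommended in [1], it returns about $0.70\,P_F$.

### 5.2 Linear limit states

For $g(x)=\sum_ix_i$ with uniform $p$, the maximum is at a corner and $\kappa=1$. Matérn 3/2 then costs order $L^{d/3}$ calls. For $g(x)=x_1$ and $t=1/2$, Assumption 3 holds. The cost is of order $\beta^{d/\nu}$, where $\beta=\sqrt\tau/2$ is the reliability index.

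## 6 Conclusions

We have found the exact order of the oracle cost of single-stage GP importance sampling in two rare-event regimes. With a sufficiently smooth kernel, estimating $P_F$ and learning $q^\star$ have the same polylogarithmic cost. With a rough kernel, estimation is polynomially cheaper than learning, but the balance heuristic needs smoothing to realize the saving. The exploration schedule affects none of these orders.

**Known limitations.** The kernel is fixed, $g$ lies in its native space, and one point is drawn per iteration. An estimated prior variance that shrinks to zero would invalidate Proposition 1, and exploration may then matter. We count only oracle calls, and we do not track how constants depend on $B$ and $d$. The lower bounds concern this sampler rather than all algorithms. We do not determine the behavior of $\widehat P^{\rm MF}$ for $N_1\ll N\ll N_2$.

## A Appendix

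### A.1 Proof of Proposition 2

Write $q_n=W_nb_np$, where
$$
b_n=\Big(1-\frac{\eta_n}{W_n}\Big)\pi_n^\alpha+\frac{\eta_n}{W_n}. \tag{3}
$$
Then $\pi_n^\alpha\le b_n\le1$. By Proposition 1, $b_n\ge a_0$ on $F$, and $1\le W_n\le1/Z_n\le1/(a_0P_F)$.

**Lemma 1.** *Let $f_n$ be $\mathcal D_n$-measurable functions with $0\le f_n\le1/a_0$ on $F$. Put $Y_n=\sum_{j<n}\big[(\mathbf 1_Ff_j)(X_{j+1})-\int_Ff_jq_j\big]$. For every $S>0$,*
$$
\mathbb E\Big[\frac{\max_{n\le N}Y_n^2}{(P_FS_N)^2}\,\mathbf 1_{\{S_N\ge S\}}\Big]\le\frac{C}{P_FS}.
$$

*Proof.* The process $Y$ is a martingale. Its $j$th increment has conditional variance at most $Cq_j(F)\le CW_jP_F$. Since $S_{n+1}$ is $\mathcal D_n$-measurable, $T_l=N\wedge\min\{n:S_{n+1}>2^{l+1}S\}$ is a stopping time. Doob's inequality gives $\mathbb E\max_{n\le T_l}Y_n^2\le CP_F2^lS$. On $\{2^lS\le S_N<2^{l+1}S\}$ we have $T_l=N$. Divide by $(P_F2^lS)^2$ and sum over $l\ge0$. ∎

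**Step 1 (Few calls exceed the tolerance).** Let $I_n=\{\sigma_n\ge w\}$ and $J_N=\sum_{n<N}q_n(I_n)$. Deleting design points increases $\sigma_n$. Hence the points $X_{n+1}$ that fall in $I_n$ form an admissible sequence, and there are at most $M(w)$ of them. Also, $\mathbb E[e^{-\mathbf 1_{I_n}(X_{n+1})}\mid\mathcal D_n]\le e^{-q_n(I_n)/2}$, so $\exp\big(J_N/2-\sum_{n<N}\mathbf 1_{I_n}(X_{n+1})\big)$ is a supermartingale. For any sampling rule, it follows that
$$
\mathbb EJ_N\le M(w),\qquad \mathbb Ee^{J_N/2}\le e^{M(w)}. \tag{4}
$$

**Step 2 (Growth of $S_N$).** By (1), $|\pi_n^\alpha-\mathbf 1_F|\le\Phi(B-|g-t|/\sigma_n)^\alpha$. Since $\Phi(B-z)\le e^{B^2/2-z^2/4}$ for $z\ge0$,
$$
\int_{I_n^c}|\pi_n^\alpha-\mathbf 1_F|\,p\le CU(w). \tag{5}
$$
Put $R=P_F+CU(w)$. Then $Z_n(1-q_n^\dagger(I_n))\le R$, so for any design
$$
RS_N\ge\sum_{n<N}(1-\eta_n)-\sum_{n<N}(1-\eta_n)\,q_n^\dagger(I_n). \tag{6}
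$$
The first sum grows linearly in $N$, and the second is at most $J_N$. By (4),
$$
\mathbb P(S_N<cN/R)\le Ce^{M(w)-cN}. \tag{7}
$$

**Step 3 (Estimation).** For $f_n=1/b_n$ we have $Y_N=S_N(\widehat P^{\rm W}-P_F)$. Lemma 1 with $S=cN/R$, together with (7), gives the first bound.

**Step 4 (Learning).** Let $e_n=\int|\pi_n^\alpha-\mathbf 1_F|\,p$. Use (5) off $I_n$, and $|\pi_n^\alpha-\mathbf 1_F|\le\pi_n^\alpha/a_0$ on $I_n$. Since $|Z_n-P_F|\le e_n$,
$$
\|q_n^\dagger-q^\star\|_{\rm TV}\le\frac{e_n}{\max(Z_n,P_F)}\le C\,\frac{U(w)}{P_F}+C\,q_n^\dagger(I_n). \tag{8}
$$
For all but finitely many $n$ we have $q_n^\dagger\le Cq_n$. Average over $n$ and apply (4). ∎

### A.2 Counting admissible sequences

**Lemma 2.** *For every ball $Q$ of radius $s$, there is an $\mathcal H$-valued polynomial $T$ of degree at most $\lfloor\nu\rfloor$ with $\|k_x-T(x)\|\le Cs^\nu$ on $Q\cap\mathcal X$. In particular, these $k_x$ lie within $Cs^\nu$ of a subspace of dimension at most $C$.*

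*Proof.* The map $k_x\mapsto e^{i\omega\cdot x}$ embeds $\mathcal H$ isometrically in $L^2(\hat k)$, viewed as a real Hilbert space. For $|\omega|\le1/s$, replace $e^{i\omega\cdot x}$ by its Taylor polynomial in $x$ at the center of $Q$. For $|\omega|>1/s$, replace it by zero. The squared error is at most
$$
C\int_{|\omega|\le1/s}(s|\omega|)^{2\lfloor\nu\rfloor+2}|\omega|^{-2\nu-d}\,d\omega+C\int_{|\omega|>1/s}|\omega|^{-2\nu-d}\,d\omega\le Cs^{2\nu}.
$$
Project the coefficients onto the image of $\mathcal H$. ∎

For $\mathcal A\subset\mathcal X$, define $M_{\mathcal A}$ like $M(w)$, using only sequences in $\mathcal A$. Subsequences of admissible sequences are admissible, so $M_{\mathcal A}$ is subadditive in $\mathcal A$. Let $D(u)$ be the least dimension of a subspace $V$ with $\operatorname{dist}(k_x,V)\le u\,w(x)$ for all $x\in\mathcal A$. Since $\|k_x\|=1$, we have $D(u)=0$ when $u\inf_{\mathcal A}w\ge1$.

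**Lemma 3.** *For $0<u_0\le1/6$,*
$$
M_{\mathcal A}\le\frac4{\log(1/u_0)}\int_{u_0}^\infty D(u)\,\frac{du}u. \tag{9}
$$
*If $\mathcal A$ lies in a box with sides $s_1,\dots,s_d$, and $w\ge\theta$ on $\mathcal A$ with $0<\theta\le1$, then*
$$
M_{\mathcal A}\le C\log(2/\theta)+C\prod_{i=1}^d\big(1+s_i\theta^{-1/\nu}\big). \tag{10}
$$

*Proof.* Take an admissible sequence of length $m$ in $\mathcal A$, and put $v_i=k_{x_i}/w(x_i)$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of the Gram matrix of the $v_i$. Gram–Schmidt gives $\prod\lambda_l\ge1$.

Let $\delta_j=\inf_{\dim V\le j}\max_i\operatorname{dist}(v_i,V)$. The Eckart–Young theorem gives $\sum_{l>j}\lambda_l\le m\delta_j^2$, and hence $\lambda_l\le(2m/l)\,\delta_{\lfloor l/2\rfloor}^2$. Multiply these bounds, use $m^m/m!\le e^m$, and take logarithms:
$$
0\le\sum_{l=1}^m\log\big(\sqrt{2e}\,\delta_{\lfloor l/2\rfloor}\big)\le m\log(\sqrt{2e}\,u_0)+2\sum_{j\ge0}\log_+(\delta_j/u_0).
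$$
Here $\sqrt{2e}\,u_0\le\sqrt{u_0}$. The last sum equals $\int_{u_0}^\infty\#\{j:\delta_j>u\}\,du/u$, and $\#\{j:\delta_j>u\}\le D(u)$. This proves (9).

For (10), cover the box by balls of radius $c(u\theta)^{1/\nu}$. Lemma 2 gives $D(u)\le C\prod_i(1+s_i(u\theta)^{-1/\nu})$. Expand the product and integrate over $1/6\le u\le1/\theta$. The constant term gives the logarithm, and every other term is a negative power of $u$. ∎

### A.3 Choosing the tolerance

In the peak regime, put $\rho_F=(g^\star-t)^{1/\kappa}$. Then $\rho_F^d\asymp P_F$ and $F\subset\{r\le C\rho_F\}$.

**Lemma 4.** *In both regimes, for each large constant $A$ there are tolerances $w_A$ such that $M(w_A)\le C_AN_2$ for small $P_F$, and*
$$
\lim_{A\to\infty}\limsup_{P_F\to0}U(w_A)/P_F=0 .
$$
*In the rough case there are also tolerances $w$ with $M(w)+U(w)/P_F\le CN_1$.*

*Proof.* Constants may depend on $A$ in the bounds for $M$, but not in those for $U$.

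**Step 1 (Peak regime, bound on $U$).** For small $\rho\ge\rho_F$, put $r_\rho=\max(r,\rho)$, $\ell=\log(e/\rho)$ and
$$
w=\frac{r_\rho^\kappa}{A\sqrt{\log(er_\rho/\rho)}}. \tag{11}
$$
Fix $C_1\ge1$ such that $t-g\ge cr^\kappa$ on $\{r\ge C_1\rho\}$. There the exponential in $U(w)$ is at most $(er/\rho)^{-cA^2}$, so this set contributes at most $Ce^{-cA^2}\rho^d$. Its complement has mass at most $C\rho^d$. Thus $U(w)\le C\rho^d$.

Now take $\rho=\rho_F$. On $\{r<C_1\rho_F\}$ we have $w\le C\rho_F^\kappa/A$. By Assumption 2, the set $\{|g-t|\le A^{-1/2}\rho_F^\kappa\}$ has mass at most $(CA^{-1/2}+o(1))P_F$. On the rest of $\{r<C_1\rho_F\}$, the exponential is at most $e^{-cA}$. This proves the limit.

**Step 2 (Peak regime, bound on $M$).** Split $\mathcal X$ into $O(\ell)$ shells $\{s\le r_\rho<2s\}$, where $s=2^j\rho$. Each lies in a bounded number of cubes of side $4s$. By (10), shell $j$ contributes at most
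$$
C\log(2/\theta_j)+Cs^{d(1-\kappa/\nu)}(j+1)^{d/(2\nu)},\qquad\theta_j=cs^\kappa/\sqrt{j+1}. \tag{12}
$$

*Rough case.* Summing (12) gives $M(w)\le C\ell^2+C\rho^{d(1-\kappa/\nu)}$. For $\rho=\rho_F$ this is $O(N_2)$. For $\rho=\rho_F^{\nu/\kappa}$, both this bound and $\rho^d/P_F$ are $O(N_1)$, which proves the last claim of the lemma.

*Smooth case.* Take $\rho=\rho_F$, so that $\ell\asymp L$. Put $\zeta=(\nu-\kappa)/3$ and $s_0=\ell^{-1/(2\zeta)}$. The $O(\log\ell)$ shells meeting $\{r_\rho>s_0\}$ contribute $O(\log^2\ell+\ell^{d/(2\nu)})$ by (12).

Cover the rest by $O(\log\ell)$ blocks $\{s^{1+\zeta/\kappa}<r_\rho\le s\}$ with $s\le s_0$. On such a block, $w\ge cs^{\kappa+\zeta}/\sqrt\ell\ge cs^{\nu-\zeta}$. Apply Lemma 2 to one ball of radius $s$ around each maximizer. This gives $D(u)\le C$ for $u\ge u_0:=Cs^\zeta$. Also $D(u)=0$ for $u\ge Cs^{-\nu}$. In (9), the integral is $O(\log(1/s))$ and $\log(1/u_0)\asymp\log(1/s)$, so each block contributes $O(1)$. Hence $M(w)\le C\ell^{d/(2\nu)}$.

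*Critical case.* Take $\rho=\rho_F$ and apply (9) to all of $\mathcal X$ with $u_0=1/6$. We have $w\ge cr_\rho^\nu/\sqrt\ell$. Covering each shell separately gives
$$
D(u)\le C\ell\big(1+(\sqrt\ell/u)^{d/\nu}\big).
$$
For $u\ge\ell$, use instead blocks $\{s/z<r_\rho\le s\}$ with $z=cu^{1/(2\nu)}$. For small $c$ we have $uw\ge Cs^\nu$ on each block, so one ball per maximizer suffices. Thus $D(u)\le C(1+\ell/\log u)$. Finally, $D(u)=0$ for $u\ge e^{C\ell}$. Integrating gives $M(w)\le C\ell^{1+d/(2\nu)}+C\ell\log\ell=O(N_2)$.

**Step 3 (Tail regime, coordinates).** Put $\xi=(|x^\star|^2-|x|^2)/2$ and $p^\star=p(x^\star)$, so that $p=p^\star e^{\tau\xi}$. Near each $x^\star$, let $y$ be the projection of $x$ onto $(x^\star)^\perp$. When $d=1$, this coordinate is absent.

In the coordinates $(\xi,y)$, Assumption 3 gives $\partial_\xi(t-g)=\gamma$ at $x^\star$, and $t-g\asymp|y|^2$ on $\{\xi=0\}$. By the implicit function theorem, $\{g=t\}$ is locally the graph $\xi=-\chi(y)$, with $\chi(y)\asymp|y|^2$. Put $v=\xi+\chi(y)$. On a small open neighborhood of $x^\star$, the pair $(v,y)$ is a chart with Jacobian $\asymp1$, and
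$$
(t-g)/v\asymp1,\qquad p=p^\star e^{\tau(v-\chi(y))}.
$$
Outside these charts, compactness gives $c>0$ such that $t-g\ge c$ wherever $\xi\ge-c$. Integrating over $\{v<0\}$ gives $P_F\asymp p^\star\tau^{-(d+1)/2}$, and so $L\asymp\tau$.

Outside the charts, set $w=1/(A\sqrt\tau)$. Inside a chart, set
$$
w=\frac{\sqrt{1+\tau|v|}}{A\tau}\quad\text{if }\chi(y)\le2|v|+A/\tau,\qquad w=\infty\quad\text{otherwise}.
$$

**Step 4 (Tail regime, bound on $U$).** The region outside the charts contributes at most $Cp^\star(e^{-c\tau}+e^{(C-cA^2)\tau})$, which is $o(P_F)$ for large $A$.

In a chart, substitute $z=\tau v$ and $y'=\sqrt\tau\,y$. Where $w=\infty$, we have $\tau\chi>A$ and $|z|<\tau\chi/2$. This part contributes at most
$$
CP_F\int_{\{\tau\chi>A\}}\tau\chi\,e^{-\tau\chi/2}\,dy'\le Ce^{-A/8}P_F .
$$
The remaining part contributes at most $CP_F\int_{\mathbb R}\exp\big(z-cA^2z^2/(1+|z|)\big)\,dz$. This integral tends to zero as $A\to\infty$, by dominated convergence.

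**Step 5 (Tail regime, bound on $M$).** By (10), the region outside the charts contributes $O(\tau^{d/(2\nu)})$. Points with $w=\infty$ contribute nothing. Split the rest of each chart into $O(\log\tau)$ dyadic blocks $\{s\le|v|+1/\tau<2s\}$, with $s\le C$.

On a block, $|\xi|+|y|^2\le Cs$. The block therefore lies in a box with sides $Cs,C\sqrt s,\dots,C\sqrt s$, and $w\ge\theta:=c\sqrt{s/\tau}$ on it. Since $\nu\ge1$, we have $\sqrt s\,\theta^{-1/\nu}\le C\tau^{1/(2\nu)}$. By (10), the block contributes at most
$$
C\log\tau+C\tau^{(d-1)/(2\nu)}+C\sqrt s\,\tau^{d/(2\nu)}.
$$
The sum over blocks is $O(\tau^{d/(2\nu)})$. ∎

### A.4 The limit of the balance heuristic

For $a\in[a_0,1]$, put
$$
\Gamma(a)=\frac1{P_FS_N}\sum_{n<N}W_n\int_F|b_n-a|\,p,\qquad\phi(u)=\frac1{1-(1-a)u}.
$$

**Lemma 5.** *If $P_FS_N\to\infty$ and $\Gamma(a)\to0$ in probability, then $\widehat P^{\rm MIS}/P_F\to a\int_0^1\phi$ in probability.*

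*Proof.* By Lemma 1, each martingale considered there satisfies $\max_{n\le N}|Y_n|=o_{\mathbb P}(P_FS_N)$.

Put $u_n=S_n/S_N$ and $f_n=S_{n+1}^{-1}\sum_{j\le n}W_j|b_j-a|\le1$. If $X_{n+1}\in F$, then $b_j(X_{n+1})=1$ for all $j>n$. Its term in $\widehat P^{\rm MIS}$ is therefore the reciprocal of
$$
\sum_{j\le n}W_jb_j(X_{n+1})+S_N-S_{n+1}.
$$
This differs from $S_N/\phi(u_{n+1})$ by at most $S_Nf_n(X_{n+1})$, and both are at least $a_0S_N$. Hence
$$
\Big|\widehat P^{\rm MIS}-\frac1{S_N}\sum_{n<N}\phi(u_{n+1})\mathbf 1_F(X_{n+1})\Big|\le\frac1{a_0^2S_N}\sum_{n<N}(\mathbf 1_Ff_n)(X_{n+1}).
$$
We have $\int_Ff_nq_n\le W_nP_F\min\{1,\Gamma(a)/u_{n+1}\}$ and $W_n/S_N=u_{n+1}-u_n$. By Lemma 1, the right side above is at most
$$
CP_F\int_0^1\min\{1,\Gamma(a)/u\}\,du+o_{\mathbb P}(P_F)=o_{\mathbb P}(P_F).
$$

Let $H_n$ be the number of failures among the first $n$ calls. Lemma 1 with the constant function $1$ gives
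$$
\max_{n\le N}\Big|\frac{H_n}{P_FS_N}-au_n\Big|\le\Gamma(a)+o_{\mathbb P}(1).
$$
Since $\phi$ is bounded and monotone on $[0,1]$, summation by parts yields
$$
\widehat P^{\rm MIS}/P_F=a\sum_{n<N}\phi(u_{n+1})(u_{n+1}-u_n)+o_{\mathbb P}(1).
$$
The mesh of this Riemann sum is at most $1/(a_0P_FS_N)$, which tends to zero in probability. ∎

### A.5 Proof of Theorem 1

**Step 1 (Lower bounds on $Z_n$).** Let $Q\subset\mathcal X$ be a cube of side $s\le1$ with at most $m$ design points in its interior, and suppose $(t-g)_+\le\Lambda$ on $Q$. Split $Q$ into $\lceil(2m+2)^{1/d}\rceil^d$ equal cubes. At least half contain no design point in their interior. On their concentric cubes of half the side, (2) gives $\sigma_n\ge cs^\nu(m+1)^{-\nu/d}$. Since $\Phi(-B-z)\ge ce^{-2z^2}$ for $z\ge0$,
$$
Z_n\ge cs^d\,\big(\min_Qp\big)\exp\big(-C\Lambda^2s^{-2\nu}(m+1)^{2\nu/d}\big). \tag{13}
$$
Let $n<N$. In the rough case, take a cube containing a maximizer, with $s^d=N^{-\nu/(\kappa-\nu)}$ and $\Lambda=Cs^\kappa$. This gives
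$$
Z_n\ge cN^{-\nu/(\kappa-\nu)}. \tag{14}
$$
In the other cases, $N\ll N_1$ implies
$$
\min_{n<N}Z_n\ge e^{-o(L)}, \tag{15}
$$
uniformly over designs. To see this, apply (13) as follows, with $\delta>0$ arbitrarily small.

- In the smooth case, take any fixed cube.
- In the tail case, take $Q=[0,\delta]^d$, on which $p\ge ce^{-C\delta^2L}$.
- In the critical case, take cubes with disjoint interiors and sides $2^{-j}$, $1\le j\le\lceil\delta L\rceil$, with the $j$th within distance $C2^{-j}$ of a maximizer. One of them has $m\le N/(\delta L)=o(L^{d/(2\nu)})$. Thus $Z_n\ge e^{-d\delta L-o(L)}$.

**Step 2 (Parts 1 and 3).** We have $\|q_n^\dagger-q^\star\|_{\rm TV}\ge1-P_F/Z_n$. In the rough case, (14) gives $P_F/Z_n\le C(N/N_2)^{\nu/(\kappa-\nu)}$. In the other cases, (15) applies. This proves part 3.

For part 1, let $g'=g-\psi$, where $\psi\ge0$ is smooth and equals $\max g-t$ on $F$. Let $G$ be the support of $\psi$. In the peak regime, use bumps of radius $s=C\max(\rho_F,\rho_F^{\kappa/\nu})$ at the maximizers. Then $\|\psi\|\le C\rho_F^\kappa s^{-\nu}\le C$ and $p(G)\le CP_F^{\min(1,\kappa/\nu)}$. In the tail regime, use a fixed $\psi$ that vanishes on $\{|x|\le|x^\star|/2\}$. Then $p(G)\le e^{-cL}$.

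The two runs can be coupled to agree until a call falls in $G$. This has probability at most $N\,p(G)$ divided by the lower bound for $Z_n$. In the rough case that is $O((N/N_1)^{\kappa/(\kappa-\nu)})$ by (14). Otherwise it tends to zero by (15).

**Step 3 (Parts 2 and 4).** Proposition 2 and Lemma 4 give part 2, and also $\Delta_N\to0$ in part 4.

Let $N\gg N_2$ and $w=w_A$. By (7), $P_FS_N\ge cN$ with probability tending to one. By (5) and $W_n\,p(F\cap I_n)\le q_n(I_n)/a_0$,
$$
\Gamma(1)\le C\,\frac{U(w_A)}{P_F}+\frac{J_N}{a_0P_FS_N}.
$$
The last term tends to zero in probability by (4). Letting $A\to\infty$ shows that $\Gamma(1)\to0$. Lemma 5 now gives $\widehat P^{\rm MIS}/P_F\to1$.

Finally, on $\{\mu_N>t\}\triangle F$ we have $|g-t|\le B\sigma_N\le B\sigma_n$ for every $n<N$. There $\Phi(-2B)\le\pi_n\le\Phi(2B)$, and so $|\pi_n^\alpha-\mathbf 1_F|\ge c$. Thus $|\widehat P^{\rm MF}-P_F|\le C\min_{n<N}e_n$. By (8), (4) and $Z_n\le P_F+e_n$, the average of $e_n/(P_F+e_n)$ over $n<N$ tends to zero in mean. Hence $\min_ne_n=o_{\mathbb P}(P_F)$. ∎

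### A.6 Proof of Theorem 2

**Step 1 (Growth of $S_N$).** Use the last tolerance of Lemma 4, for which $R\le CP_FN_1\to0$. By (7),
$$
P_FS_N\to\infty\quad\text{and}\quad N/S_N\to0\quad\text{in probability}. \tag{16}
$$

**Step 2 (The surrogate is undecided near $F$).** We claim that for each $\delta\in(0,1)$ there is $C_\delta\ge1/\delta$ with the following property. For any design with $n<N$ and $W_n>C_\delta$,
$$
|\pi_n^\alpha-2^{-\alpha}|\le C\delta\ \text{ within distance }\rho_F\text{ of }F,\ \text{ except on a set of volume at most }C_\delta P_FN/N_2. \tag{17}
$$
Approximate $g$ in $\mathcal H$ by a finite combination of the $k_x$, and move each center to its nearest design point. Since $x\mapsto k_x$ is continuous, there is $s_\delta>0$ such that $\|g-\mu_n\|\le\delta$ whenever the design is $s_\delta$-dense. If the design is not $s_\delta$-dense, (13) applied to an empty cube bounds $Z_n$ below, and then $W_n\le C_\delta$.

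So $W_n>C_\delta$ implies $\|g-\mu_n\|\le\delta$. Within distance $\rho_F$ of $F$ we have $|g-t|\le C\rho_F^\kappa$, and (1) gives
$$
|\mu_n-t|/\sigma_n\le\delta+C\rho_F^\kappa/\sigma_n .
$$
By (2), this is at most $2\delta$ outside balls of radius $C_\delta\rho_F^{\kappa/\nu}$ around the design points. After enlarging $C_\delta$, their total volume is at most $C_\delta NP_F^{\kappa/\nu}=C_\delta P_FN/N_2$. This proves (17).

**Step 3 (Convergence in probability).** Put $a=2^{-\alpha}\ge a_0$. By (3) and (17),
$$
\Gamma(a)\le C\delta+CC_\delta\,N/N_2+C_\delta\,N/S_N ,
$$
where the last term covers the steps with $W_n\le C_\delta$. Thus $\Gamma(a)\to0$ in probability. Lemma 5 gives the limit
$$
\int_0^1\frac{a\,du}{1-(1-a)u}=\frac{a\log(1/a)}{1-a}=\frac{\alpha\log2}{2^\alpha-1}.
$$

**Step 4 (Convergence in mean).** We have $\widehat P^{\rm MIS}\le H_N/(a_0S_N)\le1/a_0$. Also $H_N\le P_FS_N+Y_N$, where $Y$ is the martingale of Lemma 1 with $f_n=1$. By that lemma and (7),
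$$
\mathbb E(\widehat P^{\rm MIS}/P_F)^2\le C+CN_1/N+CP_F^{-2}e^{CN_1-cN}.
$$
This is bounded, since $N\gg N_1\gg L$. The ratio is therefore uniformly integrable. ∎

### A.7 Proof of Theorem 3

Part 1 follows from $q_n\le Ch^{-d}$, which gives $q_n(F)\le CP_F/h^d$. We prove part 2 in two steps.

**Step 1 (Growth of $S_N$).** Let $w$ be the tolerance (11) with $\rho=\rho_F^{\nu/\kappa}$. Since $h\ll\rho_F$, we have $\inf w\ge c\rho_F^\nu\gg h^\nu$.

Fix $y\in I_n$ and a cube $Q\subset\mathcal X$ of side $h$ containing $y$. By (1), there is $f$ with $\|f\|\le1$, $f(y)=\sigma_n(y)$ and $|f|\le\sigma_n$. By Lemma 2, the polynomial $P=\langle f,T\rangle$ satisfies $|f-P|\le Ch^\nu\le\sigma_n(y)/4$ on $Q$. Thus $m:=\max_Q|P|\ge3\sigma_n(y)/4$.

Equivalence of norms on polynomials gives $|\nabla P|\le Cm/h$ on $Q$. Hence $|P|\ge2m/3$ on a subset of $Q$ of volume at least $ch^d$. On that subset, $\sigma_n\ge\sigma_n(y)/4\ge w/C$, because $w\le Cw(y)$ on $Q$. The lower bound on $K_h$ now gives
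$$
q_n(\sigma_n\ge w/C)\ge c\,(1-\eta_n)\,q_n^\dagger(I_n).
$$
The tolerance $w/C$ is again of the form (11), so $M(w/C)\le CN_1$. By (4), applied to $w/C$, the last sum in (6) has expectation $O(N_1)=o(N)$. Therefore (16) holds for the smoothed sampler.

**Step 2 (The denominator is flat on $F$).** Write $q_n=W_nb_np$ as before. Equation (3) holds with $K_h(p\pi_n^\alpha)/p$ in place of $\pi_n^\alpha$. Hence $b_n\le C$, and Lemma 1 remains valid.

Let $x\in F$ and $W_n>C_\delta$. Since $h\ll\rho_F$, the measure $K_h(x,\cdot)$ puts mass $1-o(1)$ within distance $\rho_F$ of $x$, where $p/p(x)=1+o(1)$. It gives the exceptional set in (17) mass at most $CC_\delta P_FN/(N_2h^d)=o(1)$. Hence $\sup_F|b_n-2^{-\alpha}|\le C\delta+o(1)$, uniformly over these steps. The other steps have total weight at most $C_\delta N=o_{\mathbb P}(S_N)$. It follows that
$$
\sup_{x\in F}\Big|\frac1{S_N}\sum_{n<N}\frac{q_n(x)}{p(x)}-2^{-\alpha}\Big|\to0\quad\text{in probability}.
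$$
Lemma 1 then gives $H_N=(2^{-\alpha}+o_{\mathbb P}(1))P_FS_N$. Each failure contributes $(2^\alpha+o_{\mathbb P}(1))/S_N$ to $\widehat P^{\rm MIS}$, uniformly, so $\widehat P^{\rm MIS}/P_F\to1$. ∎
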